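\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remarks}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\vep}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Ent}{\mathrm{Ent}}

\title{Replicated Simulated Annealing Solves the Binary Perceptron\\ in Almost Linearly Many Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replicated Simulated Annealing was introduced with the claim, supported by experiments, that it trains the binary perceptron in polynomial time and ends in a dense region of solutions. We prove both statements for a small positive number of patterns per weight and a cyclic schedule. With five replicas, the single spin flip Metropolis chain reaches zero energy in $N(\log N)^{O(1)}$ steps with high probability. The local entropy of its output at distance $dN$ is maximal up to an error smaller than every power of $d$. Without the coupling, no schedule in a wider range of times and temperatures reaches a solution with comparable margins.
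\end{abstract}

\section{Introduction}

Training a neural network with weights $\pm1$ is a combinatorial problem on which local search does badly, even for a single neuron. Baldassi et al.\ \cite{BBC} proposed a remedy: run Simulated Annealing on $y$ copies of the network and reward the copies for agreeing. Their test case is the following.

\begin{example}\label{perceptron}
Let $N$ be odd and let $\Xi$ be an $M\times N$ matrix of independent uniform signs. Its rows $\xi^1,\dots,\xi^M$ are the patterns, already multiplied by their labels. For $\sigma\in\Sigma:=\{-1,+1\}^N$ put
\[
z^\mu(\sigma):=\langle\xi^\mu,\sigma\rangle,\qquad h^\mu(\sigma):=\frac{z^\mu(\sigma)}{\sqrt N},\qquad
E^\mu(\sigma):=\frac{(1-z^\mu(\sigma))^+}{2},\qquad E:=\sum_{\mu=1}^M E^\mu .
\]
We call $h^\mu$ the margin of pattern $\mu$. The energy $E^\mu$ counts the flips needed to make this margin positive, and $\sigma$ is a \emph{solution} if $E(\sigma)=0$.
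\end{example}

For $y=3$ and $M=0.3N$, the number of steps observed in \cite{BBC} grows like $N^{1.7}$, against exponential growth for uncoupled copies. The explanation given there is that coupled copies are drawn to rare regions in which solutions are dense. Numerical evidence for inference problems can be found in \cite{ART}.

Gripon, L\"owe and Vermet \cite{GLV} began the mathematical study of this algorithm. They give conditions for convergence when $N$ is fixed and time tends to infinity. They also observe that the limit is uniform on the solutions if the coupling tends to infinity, so that dense regions are not preferred. By a theorem of Gong and Li \cite{GL}, a uniformly chosen solution is in fact at linear distance from all others. Neither result says what the algorithm does in polynomial time.

Other algorithms are known to work when $M$ is proportional to $N$. The first was the multiscale majority rule of Kim and Roche \cite{KR}, and Abbe, Li and Sly \cite{ALS} showed that a rule of this kind ends in a cluster of large diameter. Linear programming, online control and message passing reach much larger densities \cite{LSZ,JL,ZS}. To our knowledge, no polynomial bound was known at any positive density for Simulated Annealing, with or without replicas.

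We prove such a bound. For every odd $y\ge5$ and $M\le\alpha_0(y)N$, an explicit schedule, which does not depend on the patterns, leads the chain to a solution in $N(\log N)^{O(1)}$ steps (Theorem \ref{main}). This solution lies in a dense region (Theorem \ref{dense}), and the coupling is responsible for this (Theorem \ref{uncoupled}). The energy, the coupling and the moves are those studied in \cite{GLV}. Our constant $\alpha_0$ is small and we do not compute it. Our schedule, unlike the one in \cite{BBC}, is not monotone: it alternates short heatings with quenches.

Such schedules are a known heuristic, called thermal cycling \cite{Moebius}, and a coupling between replicas is cycled in the simulations of \cite{BST}. Correcting fewer and fewer patterns on finer and finer scales is the idea of \cite{KR}. We control the dependence between the chain and the patterns by removing patterns, as in the dynamical cavity method of physics \cite{ABUZ}. We make this rigorous by a change of measure, a tool used for spin glass dynamics in \cite{BG}.

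Section 2 defines the algorithm and the schedule. Section 3 proves convergence to a solution, Section 4 treats dense regions, and Section 5 concludes.

\section{Replicated Simulated Annealing}

The algorithm is the Metropolis chain for the measure
\[
\overline Q_{\beta,\gamma}(\{\sigma^a\})\propto\exp\Big(-\beta\sum_{a=1}^yE(\sigma^a)+\sum_{i=1}^N\log\cosh(\gamma S_i)\Big),\qquad S_i:=\sum_{a=1}^y\sigma_i^a,
\]
on $\Sigma^y$, with $\beta$ and $\gamma$ depending on time; see \cite[Section 3.2]{GLV}. We use continuous time. Every spin $\sigma_i^a$ is proposed for a flip at rate one, and the flip is accepted with probability
\begin{equation}\label{metropolis}
\min\Big(1,\;e^{-\beta\Delta_iE(\sigma^a)}\,\frac{\cosh(\gamma(S_i-2\sigma_i^a))}{\cosh(\gamma S_i)}\Big).
\end{equation}
Here $\Delta_if(\sigma)$ is the change of $f$ when $\sigma_i$ is flipped. A \emph{step} is one proposal. All replicas start in $(1,\dots,1)$. By symmetry, any common starting point independent of $\Xi$ would do.

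\begin{definition}\label{schedule}
Let $y=2r+1\ge5$ and let $\delta_1>0$ be a small constant. Put
\[
\delta_{k+1}:=\delta_k^{20r},\qquad n_k:=\lceil\delta_k^{-0.7}\rceil,\qquad \beta_k:=\delta_k^{0.6-r}N^{-1/2},
\]
and let $k_N$ be the first $k$ with $\delta_k<(\log N)^{-20}$. The \emph{cyclic schedule} has stages $k=1,\dots,k_N$. Stage $k$ consists of $n_k$ cycles, and each cycle consists of
\begin{itemize}
\item a \emph{heating}, with $\beta=\gamma=0$ for time $-\frac12\log(1-2\delta_k)$, followed by
\item a \emph{quench}, with $\beta=\beta_k$ and $\gamma=N$ for time $3\log N$.
\end{itemize}
\end{definition}

For large $N$ we have $\delta_{k_N}\ge(\log N)^{-400r}$. So the number of cycles and the total time are $(\log N)^{O(1)}$.

A heating flips each spin independently with probability $\delta_k$. To describe a quench, call $(\sigma_i^1,\dots,\sigma_i^y)$ the \emph{column} of site $i$. The site is \emph{undecided} if $|S_i|=1$, and then its $r+1$ majority spins are called \emph{pivotal}. For $M\le N$ and large $N$ we have $\beta_k|\Delta_iE|\le N$, and \eqref{metropolis} gives three cases.
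\begin{itemize}
\item A minority spin flips at rate one.
\item A pivotal spin flips at rate $1-p_{i,a}$, where $p_{i,a}:=1-\min(1,e^{-\beta\Delta_iE(\sigma^a)})$. This reverses the majority and leaves the site undecided.
\item Any other spin flips at rate at most $2e^{-N}$.
\end{itemize}
From now on we forbid the flips of the third kind and let each quench run until all columns are constant. A quench then lasts longer than $3\log N$ with probability at most $rN^{-2}$. So this process can be coupled to agree with the original one with probability $1-o(1)$. Every cycle now starts and ends with all replicas equal.

The size of the minority in a column is a pure death process, whatever the energy. We may therefore first sample a \emph{skeleton}. For each site and cycle, it consists of the spins flipped in the heating, the times at which the minority shrinks, and a Poisson process of rate $r+1$ of proposals to pivotal spins, which is used while the site is undecided. At each of these times, the spin concerned is chosen uniformly from the minority or the majority, respectively. The skeleton is independent over sites and cycles, and independent of $\Xi$.

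Here is the reason for the schedule. After a heating, the margins of a replica differ from those of the majority vector by noise of size $\sqrt{\delta_k}$. A replica thus misclassifies, with probability bounded below, every pattern whose margin is less than $\sqrt{\delta_k}$, even if that margin is positive. The quench removes the noise, except at about $\delta_k^rN$ sites, where the energy biases the new majority. A cycle raises each of these margins by about $\delta_k^{0.6}$ and leaves noise of variance only $\delta_k^r\le\delta_k^2$. So a stage clears almost all margins out of $(-\infty,\sqrt{\delta_k}/2)$. The next stage then meets few misclassified patterns and can use a larger $\beta$.

\section{Convergence of the annealing process}

\begin{theorem}\label{main}
For every odd $y\ge5$ there are $\delta_1,\alpha_0,\kappa,x_0>0$ such that the following holds for $M\le\alpha_0N$, with probability $1-o(1)$ over the patterns and the chain as $N\to\infty$. The cyclic schedule takes $N(\log N)^{O(1)}$ steps. At its end all replicas are equal to one solution $\sigma^*$, and
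\begin{equation}\label{profile}
\#\{\mu:h^\mu(\sigma^*)<x\}\le N\exp(-x^{-\kappa})\qquad\text{for all }0<x\le x_0 .
\end{equation}
\end{theorem}

\begin{remark}
The numbers of steps in the heatings and quenches are Poisson variables independent of $\Xi$. Conditioning on suitable values of them gives the theorem in discrete time, for a deterministic piecewise constant schedule. If the margins are stored, a step costs $O(M)$ operations.
\end{remark}

In this section $c,C>0$ denote constants that depend only on $y$. We take $\delta_1$ small in terms of them, and then $N$ large. Put
\[
V_k:=\delta_k^{30r}N,\qquad q_k:=\exp(-\delta_k^{-0.05}),\qquad \alpha_0:=\delta_1^{30r}.
\]
Within a stage we drop the index $k$, and $t$ denotes the time since the start of the current quench. Every negative power of $N$ is eventually smaller than every fixed power of $\delta$, and a union bound over all cycles costs a factor $(\log N)^{O(1)}$.

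We use Freedman's inequality \cite{Freedman,vdG}. If a martingale $Y$ starts at $0$ and has jumps at most $b$ in absolute value, then
\begin{equation}\label{freedman}
\P(\sup Y\ge x,\ \langle Y\rangle_\infty\le s)\le\exp\Big(-\frac{x^2}{2(s+bx)}\Big).
\end{equation}

\subsection{Rejections are rare}

For $\sigma\in\Sigma$ let $v(\sigma):=\#\{\mu:z^\mu\le1\}$ and $b(\sigma):=\#\{\mu:z^\mu=1\}$. Let $w^\mu(\sigma):=\1\{z^\mu<0\}+\frac12\1\{z^\mu=1\}$ and $g_i(\sigma):=\sum_\mu w^\mu\xi_i^\mu$. Since $z^\mu$ is odd,
\begin{equation}\label{gradient}
\Delta_iE^\mu(\sigma)=w^\mu\xi_i^\mu\sigma_i+\tfrac12\1\{z^\mu=1\}\in\{0,\xi_i^\mu\sigma_i\},\qquad \Delta_iE(\sigma)=\sigma_ig_i+\tfrac b2 .
\end{equation}

In a given cycle, let $I'$ be the set of sites where the heating flips at least one spin, and $I$ the set where it flips at least $r$. Let $I'(t)$ and $I(t)$ be the subsets on which the column is not constant at time $t$. All undecided sites lie in $I(t)$, and every site outside $I$ returns to its old value.

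Call a site \emph{fresh} if it was not in $I$ in any earlier cycle, the heating flips exactly $r$ of its spins but not the first, and its skeleton has no event for $t\in[0,1]$. At a fresh site, $\sigma_i^1(t)$ equals $1$ and is pivotal for all $t\le1$. Finally let $t_1:=6r\log(1/\delta)$.

\begin{proposition}\label{typical}
With probability $1-o(1)$ the following hold in all cycles.
\begin{itemize}
\item[(G1)] $I'(3\log N)=\emptyset$. For all $t$ we have $|I(t)|\le C\delta^re^{-t}N+N^{0.6}$ and $|I'(t)|\le C\delta e^{-t}N+N^{0.6}$. For $t\le t_1$ every replica has at least $c\delta^{6r+1}N$ minority spins.
\item[(G2)] $\|\Xi\|\le3\sqrt N$. Moreover $|\sum_{i\in S}\xi_i^\mu\xi_i^\nu|\le N^{0.6}$ for all $\mu\neq\nu$, if $S$ is an interval of sites or one of the sets $I(t)$, $I'(t)$.
\item[(G3)] For every $\mu$ and every $w\in\{0,\frac12,1\}^M$ with $w^\mu=0$ and at most $V$ nonzero entries, at least $c\delta^rN$ fresh sites satisfy $\xi_i^\mu=1$ and $\sum_\nu w^\nu\xi_i^\nu\ge0$.
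\end{itemize}
\end{proposition}

\begin{proof}
A site lies in $I(t)$ with probability at most $C\delta^re^{-t}$, and in $I'(t)$ with probability at most $C\delta e^{-t}$. With probability $\delta(1-\delta)^{y-1}e^{-t_1}$, only its $a$-th spin is flipped, and this spin has not returned by time $t_1$. So (G1) follows from a union bound and the inequalities of Dvoretzky--Kiefer--Wolfowitz and Chernoff.

The bound on the operator norm is standard. The sets $S$ are independent of $\Xi$ and there are $O(N^2)$ of them, so Hoeffding's inequality gives the rest of (G2).

A site belongs to $I$ in some cycle with probability at most $C\sum_kn_k\delta_k^r\le\frac12$. Hence it is fresh with probability at least $c\delta^r$, independently of $\Xi$ and of the other sites. For fixed $\mu$ and $w$, the two conditions in (G3) hold at a site with probability at least $\frac14$. So (G3) fails for this pair with probability at most $e^{-c\delta^rN}$. There are at most $N\exp(C\delta^{30r}\log(1/\delta)N)$ pairs.
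\end{proof}

By (G2), if $J$ is a set of $j$ patterns and $|\theta_\mu|\le1$, then for the same sets $S$
\begin{equation}\label{gram}
\sum_{i\in S}\Big(\sum_{\mu\in J}\theta_\mu\xi_i^\mu\Big)^2\le j|S|+j^2N^{0.6}.
\end{equation}

Let $\zeta$ be the first time in a quench at which $v(\sigma^a)>V_k$ for some $a$, where $k$ is the current stage. We will show at the end that, with high probability, this never happens. An integral up to $\zeta$ runs over the part of the current quench that precedes $\zeta$. Let $\Pi(t)$ be the sum of $p_{i,a}$ over all pivotal spins.

\begin{proposition}\label{rejections}
With probability $1-o(1)$, in all cycles,
\begin{equation}\tag{G4}
\int_0^{t_1\wedge\zeta}\Pi(t)\,dt\le\delta^{5r}N\qquad\text{and}\qquad\int_0^{\zeta}\sqrt{\Pi(t)/N}\,dt\le\delta^{2r}.
\end{equation}
\end{proposition}

\begin{proof}
Assume (G1) and (G2). Fix a cycle and a replica $a$, and put $T:=t_1\wedge\zeta$ and $\Gamma:=3N\sqrt V$. We evaluate $g$ and $b$ at $\sigma^a(t-)$. Before $T$ we have $\|g\|_2\le3\sqrt{NV}$, $\|g\|_1\le\Gamma$ and $E(\sigma^a)\le\sqrt V\|\Xi\sigma^a\|_2\le\Gamma$.

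The term $b/2$ in \eqref{gradient} cannot be large for long, because it would raise the energy. Summing \eqref{gradient} over the flips of replica $a$ before $T$ gives
\[
\sum_{\text{flips}}\frac b2\le\Gamma+\sum_{\text{flips}}|g_i| .
\]
The last sum has compensator at most $t_1\Gamma$, and its martingale part has variance at most $t_1\Gamma^2/N$. So $\sum_{\text{flips}}b\le6t_1\Gamma$, except with probability $1/N$.

Minority spins flip at rate one. By (G1), the compensator of $\sum_{\text{flips}}\min(1,\beta b)$ is therefore at least $c\delta^{6r+1}N\int_0^T\min(1,\beta b)\,dt$. The martingale part has variance at most $Nt_1$, and a flip at time $T$ adds at most one. Except with probability $O(t_1N^{-0.2})$ we obtain
\[
N\int_0^T\min(1,\beta b)\,dt\le C\delta^{-6r-1}(\beta t_1\Gamma+N^{0.6}).
\]
Now $p_{i,a}\le\beta|g_i|+\min(1,\beta b)$ and $\beta\Gamma=3\delta^{14r+0.6}N$. Summing over $i$ and $a$ gives the first bound.

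By Cauchy--Schwarz, the times $t\le t_1$ contribute at most $\sqrt{t_1\delta^{5r}}$ to the second integral. Since $\Pi(t)\le y|I(t)|$, later times contribute at most $C\delta^{3r}+CN^{-0.2}\log N$.
\end{proof}

Let $G$ be the event that (G1)--(G4) hold in all cycles.

\subsection{One pattern in one cycle}

For a set $J$ of patterns, define $p^J_{i,a}$ like $p_{i,a}$, with $E$ replaced by $\sum_{\nu\notin J}E^\nu$. Write $p^\mu$ for $p^{\{\mu\}}$.

Fix $\mu$ and a cycle that starts with all replicas equal to $\sigma$. Put $h:=h^\mu(\sigma)$ and $e_i:=\xi_i^\mu\sigma_i$. Let $u_i(t):=\sigma_i\cdot(\sigma_i^1(t),\dots,\sigma_i^y(t))$ be the column relative to $\sigma$. For $S\in\{I,I'\}$ define a row vector $A_S(t)$ by
\[
A_S(t,u):=N^{-1/2}\sum_{i\in S}e_i\1\{u_i(t)=u\},\qquad u\in\{-1,+1\}^y.
\]
Given $\Xi$ and the earlier cycles, $A_S(0)$ has mean $h\pi_S$, where $\pi_S(u):=\P(u_i(0)=u,\ i\in S)$. The masses of $\pi_I$ and $\pi_{I'}$ are at most $C\delta^r$ and $C\delta$.

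Let $\cL$ be the generator of a single column in a quench without rejections. Dynkin's formula gives
\begin{equation}\label{linear}
A_S(t)=h\pi_S+\int_0^tA_S(s)\cL\,ds+Y_S(t)+R(t).
\end{equation}
The martingale $Y_S$ consists of $A_S(0)-h\pi_S$ and the compensated jumps. The effect of the rejections is
\[
R(t)=\int_0^t\sum_{(u,a)}\Big(N^{-1/2}\sum_{i:\,u_i(s)=u}e_ip_{i,a}\Big)(\1_u-\1_{u^{(a)}})\,ds.
\]
Here $(u,a)$ runs over the undecided columns and their pivotal spins, and $u^{(a)}$ is $u$ with spin $a$ flipped.

We split $p=p^\mu+(p-p^\mu)$. The two parts are measured by the \emph{interference} $X$ of the other patterns and the \emph{push} $D$ of pattern $\mu$ itself:
\begin{align*}
X&:=\int_0^\zeta\sum_{(u,a)}\Big|N^{-1/2}\sum_{i:\,u_i(t)=u}e_ip^\mu_{i,a}\Big|\,dt,\\
D&:=\int_0^\zeta N^{-1/2}\sum_{(i,a)\text{ pivotal}}\xi_i^\mu\sigma_i^a(t)\,(p_{i,a}-p^\mu_{i,a})\,dt .
\end{align*}
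By \eqref{gradient}, every term of the sum in $D$ lies in $[0,\beta]$. So on $G$, for $t\le\zeta$,
\begin{equation}\label{Dbound}
0\le D\le C\beta\delta^r\sqrt N=C\delta^{0.6},\qquad |R(t)|\le C(X+\delta^{0.6}).
\end{equation}

The noise of the first replica outside $I$ is
\[
Z(t):=-2N^{-1/2}\sum_ie_i\big(\eta_i(t)-\E\eta_i(t)\big),\qquad \eta_i(t):=\1\{i\notin I,\ u_i^1(t)=-1\}.
\]
Let $H(u)$ be the expected final sign of a column that starts in $u$ and evolves by $\cL$, so that $\cL H=0$. If $u$ is not undecided, $H(u)$ is its majority sign. If it is undecided, $H(u)$ is $\lambda$ times its majority sign, where $r(1-\lambda)=2(r+1)\lambda$, that is, $\lambda=r/(3r+2)$. Put
\[
\vep:=-\pi_I(H-1)\in[0,C\delta^r],\qquad m:=Y_I(\infty)(H-1),\qquad Y_S^*:=\sup_{t,u}|Y_S(t,u)|.
\]

\begin{proposition}\label{cycle}
On $G$, for all $a$ and $t\le\zeta$,
\begin{align}
|h^\mu(\sigma^a(t))-h|&\le C(\delta|h|+Y_{I'}^*+X+\delta^{0.6}),\label{coarse}\\
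|h^\mu(\sigma^1(t))-h-Z(t)|&\le C(\delta|h|+Y_I^*+X+\delta^{0.6}).\label{fine}
\end{align}
If the cycle ends before $\zeta$, and $h'$ is the margin at its end, then
\begin{align}
h'&=(1-\vep)h+m+2\lambda(D+x)\quad\text{with }|x|\le X,\label{recursion}\\
D&\ge c\delta^{0.6}\int_0^1\1\{h^\mu(\sigma^1(t))<0\}\,dt-\delta^2.\label{push}
\end{align}
\end{proposition}

\begin{proof}
With $W:=Y_S+R$, the solution of \eqref{linear} is
\[
A_S(t)=h\pi_Se^{t\cL}+W(t)+\int_0^tW(s)\cL e^{(t-s)\cL}\,ds .
\]
As $\cL$ generates a finite Markov chain, $\cL e^{t\cL}$ decays exponentially. Hence $|A_S(t)|\le C(\delta|h|+\sup_{s\le t}|W(s)|)$. Together with \eqref{Dbound}, the identities
\begin{align*}
h^\mu(\sigma^a(t))-h&=\sum_uA_{I'}(t,u)(u^a-1),\\
h^\mu(\sigma^1(t))-h&=\sum_uA_I(t,u)(u^1-1)+Z(t)-2h\,\E\eta_1(t)
\end{align*}
give \eqref{coarse} and \eqref{fine}.

We have $h'-h=A_I(\infty)(H-1)$. Multiply \eqref{linear} by $H-1$, and use $\cL(H-1)=0$ and $H(u)-H(u^{(a)})=2\lambda u^a$. This gives \eqref{recursion}.

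Suppose $t\le1$ and $h^\mu(\sigma^1(t))<0$. Apply (G3) to $w(\sigma^1(t))$ with its $\mu$-th entry set to zero. At each of the resulting $c\delta^rN$ sites, \eqref{gradient} gives $\Delta_iE^\mu(\sigma^1)=1$ and $\sum_{\nu\ne\mu}\Delta_iE^\nu(\sigma^1)\ge0$. Hence
\[
p_{i,1}-p_{i,1}^\mu=(1-p_{i,1})(e^\beta-1)\ge\beta(1-p_{i,1}).
\]
All other terms in $D$ are nonnegative, so its integrand is at least $\beta N^{-1/2}(c\delta^rN-\Pi(t))$. Now (G4) gives \eqref{push}.
\end{proof}

\subsection{Removing patterns}

The interference would be tiny if the trajectory did not depend on $\xi^\mu$. Indeed, let $\xi$ be a uniform sign vector, and let $a(t)\in\mathbb R^N$ be deterministic with $\int\|a(t)\|_2\,dt\le s$. For a unit vector $a$ one has $\E\exp(\langle\xi,a\rangle^2/4)\le\sqrt2$. The inequalities of Jensen and Markov then give
\begin{equation}\label{subgauss}
\P\Big(\int|\langle\xi,a(t)\rangle|\,dt>x\Big)\le2\exp\Big(-\frac{x^2}{4s^2}\Big).
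\end{equation}
The same holds if the integral includes a finite sum.

Let $\P^J$ be the joint law of $\Xi$ and the trajectory when the quenches use $p^J$ in place of $p$. Under $\P^J$, the patterns in $J$ are independent of the trajectory and the remaining patterns. The next result bounds the cost of passing from $\P^J$ to $\P$.

Removing single patterns would give Theorem \ref{main} with a constant probability close to one. Larger sets $J$ are needed only to improve this to $1-o(1)$. We write $o_j$ for an error term that is zero if $j=1$, and that tends to zero as $N\to\infty$ for fixed $j$ and $k$, uniformly in $J$.

\begin{proposition}\label{cavity}
Let $|J|=j$, and let the event $B$ be determined by $\Xi$ and the trajectory up to the end of stage $k$. Then
\[
\P(G\cap B)\le\big(\exp(j\delta_k^{-r})\,\P^J(B)\big)^{1/2}+o_j .
\]
\end{proposition}

\begin{proof}
Given $\Xi$, the two laws differ only in the rates $f=1-p$ and $f^J=1-p^J$ of the pivotal spins, which are positive. Up to the end of stage $k$, the density of $\P$ with respect to $\P^J$ is
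\[
L=\exp\Big(-\int\sum(f-f^J)\,dt\Big)\prod_{\text{pivotal flips}}\frac f{f^J}.
\]
Put $\Lambda:=\int\sum(f-f^J)^2/f^J\,dt$. Then $L^2e^{-\Lambda}$ is the same expression with $f^2/f^J$ in place of $f$, so its mean under $\P^J$ is at most one. By Cauchy--Schwarz,
\begin{equation}\label{change}
\P(B,\ \Lambda\le x)\le\big(e^x\,\P^J(B)\big)^{1/2}.
\end{equation}

We have $|\log(f/f^J)|\le\beta|\sum_{\mu\in J}\Delta_iE^\mu|\le\frac12$ for large $N$. Therefore
\begin{equation}\label{Lambda}
\Lambda\le\sum_{\text{cycles}}2\beta^2\int\sum_{a}\sum_{i\in I(t)}\Big(\sum_{\mu\in J}\Delta_iE^\mu(\sigma^a(t))\Big)^2dt .
\end{equation}
On $G$ this is at most $Cj^2\sum_{k'\le k}\delta_{k'}^{0.5-r}\le j^2\delta_k^{-r}$, which settles the case $j=1$.

Now fix $j$ and $k$. Consider the first $3\log N$ time units of each quench up to stage $k$. Let $\Theta$ be the total time among these at which $z^\mu(\sigma^a)=1$ for some $a$ and some $\mu\in J$. Under $\P^J$ its mean is $O(N^{-1/2}\log N)$. So \eqref{change} with $x=j^2\delta_k^{-r}$ gives $\P(G,\ \Theta>N^{-1/4})\to0$.

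If $\Theta\le N^{-1/4}$, these times contribute $o(1)$ to \eqref{Lambda}. At all other times $\Delta_iE^\mu=w^\mu\xi_i^\mu\sigma_i^a$ for $\mu\in J$, and \eqref{gram} replaces the factor $j^2$ by $j$, at the cost of another $o(1)$. So $\Lambda\le j\delta_k^{-r}$ on $G\cap\{\Theta\le N^{-1/4}\}$, and \eqref{change} applies again.
\end{proof}

\subsection{Most patterns behave well}

Number the cycles of a stage by $l=0,\dots,n-1$. For a fixed pattern, let $h_l,X_l,D_l,m_l,Z_l$ be the quantities of Section 3.2 in cycle $l$, and let $h_n$ be the margin at the end of the stage. Put $F_l:=\int_0^1\1\{Z_l(t)\le-2\sqrt\delta\}\,dt$.

\begin{definition}
A pattern is \emph{bad} in a stage if one of the following occurs, and \emph{good} otherwise.
\begin{itemize}
\item[(B1)] $h_0<-\delta^{-0.05}$.
\item[(B2)] $\sum_lX_l>\delta^{0.6}$.
\item[(B3)] $Y_I^*>\delta^{0.6}$ or $Y_{I'}^*>\delta^{0.4}$ in some cycle, or $|m_0+\dots+m_l|>\delta^{0.6}$ for some $l$.
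\item[(B4)] $\sum_lF_l<n/200$.
\end{itemize}
\end{definition}

\begin{proposition}\label{fewbad}
With probability $1-o(1)$, for every $k\le k_N$, at most $q_kN$ patterns are bad in stage $k$.
\end{proposition}

\begin{proof}
Split (B3) according to the cycle, the coordinate and the sign, so that each case concerns one real martingale exceeding a level. There are then at most $Cn\le1/\delta$ reasons for being bad. Fix one of them, and let $B^\mu$ be the event that it applies to $\mu$. We claim that for $|J|=j$
\begin{equation}\label{rare}
\P\Big(G\cap\bigcap_{\mu\in J}B^\mu\Big)\le\exp(-cj\delta^{-0.1})+o_j .
\end{equation}

This implies the proposition. Consider the probability that $G$ holds and more than $\delta_kq_kN$ of the $B^\mu$ occur. By the case $j=1$, it is at most $\rho_k:=\exp(-c\delta_k^{-0.1})/(\delta_kq_k)<1$. For fixed $k$, the $j$-th factorial moment bounds it by $\rho_k^j+o(1)$ for every $j$, so it tends to zero. Since $\sum_k\rho_k/\delta_k<\infty$, dominated convergence lets us sum over all reasons and stages. It remains to prove \eqref{rare}.

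\smallskip
\emph{(B1).} Under $\P^J$ the probability is at most $\exp(-j\delta^{-0.1}/2)$, by Hoeffding's inequality. For $k=1$ the same holds under $\P$. For $k>1$, apply Proposition \ref{cavity} to stage $k-1$, and note that $\delta_{k-1}^{-r}=\delta_k^{-0.05}$.

\smallskip
\emph{(B2).} Let $\Pi^J$ be the sum of $p^J_{i,a}$ over the pivotal spins. Define $\tilde X^\mu$ like $\sum_lX_l$, with $p^J$ in place of $p^\mu$, and with each integral stopped when $\int\sqrt{\Pi^J/N}\,dt$ reaches $2\delta^{2r}$, instead of at $\zeta$. Define $\hat X^\mu$ likewise, with $p^\mu-p^J$ in place of $p^\mu$, and with each integral stopped at $3\log N$. Since $|p-p^J|\le j\beta$, (G1) and (G4) show that $\sum_lX_l\le\tilde X^\mu+\hat X^\mu$ on $G$.

Under $\P^J$, condition on the trajectory and the patterns outside $J$. The $\tilde X^\mu$, $\mu\in J$, are then independent. As $(p^J)^2\le p^J$, each satisfies \eqref{subgauss} with $s=Cn\delta^{2r}$. So each exceeds $\delta^{0.6}/2$ with probability at most
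\[
2\exp(-c\delta^{2.6-4r})\le\exp(-2\delta^{-r}).
\]
By Proposition \ref{cavity}, the probability under $\P$ that $G$ holds and all of them do so is at most $\exp(-j\delta^{-r}/2)+o_j$.

If $j=1$, then $\hat X^\mu=0$. Otherwise \eqref{subgauss} applies to $\hat X^\mu$ under $\P^{\{\mu\}}$, with $s=Cnj\beta\log N\le N^{-0.4}$. Proposition \ref{cavity} for the set $\{\mu\}$ gives $\P(G,\ \hat X^\mu>\delta^{0.6}/2)=o_j$.

\smallskip
\emph{(B3).} Condition on $\Xi$ and reveal each heating site by site. For the sums of the $m_l$, concatenate the martingales $Y_I(H-1)$ of the $n$ cycles. In each case, the martingale has the form $N^{-1/2}\sum_i\xi_i^\mu U_i$. The $U_i$ are martingales that do not depend on $\mu$, have bounded jumps, and never jump together. In a cycle, the heating contributes at most $C\P(i\in S)$ to $\langle U_i\rangle$, and the quench contributes at rate at most $C\1\{i\in S(t)\}$.

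Let $x$ be the level in question. Stop the martingale of each $\mu\in J$ when it exceeds $x$, and add the $j$ stopped martingales. On $\bigcap_JB^\mu$ the sum exceeds $jx$. Its jumps are at most $CjN^{-1/2}$. To bound its bracket, apply \eqref{gram} to the patterns not yet stopped. In a quench we use the set $S(t)$. In a heating we use the at most $j+1$ intervals of sites between the stopping times. On $G$, the bracket is then at most $Cjs$, where
\[
(x,s)=(\delta^{0.6},\delta^2),\qquad(\delta^{0.4},\delta),\qquad(\delta^{0.6},\delta^{1.3})
\]
in the three cases. In each case $x^2/s\ge\delta^{-0.1}$, and \eqref{freedman} gives \eqref{rare}.

\smallskip
\emph{(B4).} Condition on the earlier cycles and on a matrix $\Xi$ with $|\langle\xi^\mu,\xi^\nu\rangle|\le N^{0.6}$ for $\mu\ne\nu$. The processes $\eta_i$ are independent and identically distributed, with $\E\eta_i(t)=(1-O(\delta))\delta e^{-t}$. Choose times $t_\mu\in[0,1]$. The variables $Z^\mu_l(t_\mu)$, $\mu\in J$, have variances in $[\delta,4\delta]$ and correlations $O(N^{-0.4})$, and their summands are $O(N^{-1/2})$. By Lindeberg's theorem, their standardized vector converges to a standard Gaussian vector. This holds along any sequence of stages, times and conditionings, and hence uniformly in them.

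A standard Gaussian variable is below $-2$ with probability more than $0.022$. Integrating over the $t_\mu$, and using $e^{-F}\le1-F/2$ on $[0,1]$, we find for large $N$
\[
\E\Big[\prod_{\mu\in J}e^{-F_l^\mu}\,\Big|\,\Xi,\text{ earlier cycles}\Big]\le0.99^j .
\]
By Markov's inequality, the probability in \eqref{rare} is at most $e^{jn/200}\,0.99^{jn}\le e^{-jn/200}$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Assume $G$ and the conclusion of Proposition \ref{fewbad}. Consider a pattern that is good in a given stage. We iterate \eqref{recursion}, use $n\vep\le C\delta^{1.3}$, and sum the terms $m_l$ by parts. As long as the cycles before $l'$ end before $\zeta$, this gives
\begin{equation}\label{iterate}
h_{l'}\ge(1-\vep)^{l'-l}h_l-C\delta^{0.6}+\lambda(D_l+\dots+D_{l'-1})\qquad\text{for }l\le l'\le n .
\end{equation}

\emph{If a stage ends before $\zeta$, every good pattern ends it with margin at least $\sqrt\delta/2$.}
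If $h_l\ge\sqrt\delta$ for some $l$, this follows from \eqref{iterate}, because $D\ge0$. Otherwise \eqref{fine} shows that $h^\mu(\sigma^1(t))<0$ whenever $Z_l(t)\le-2\sqrt\delta$. Then \eqref{push} gives $D_l\ge c\delta^{0.6}F_l-\delta^2$ in every cycle. Since (B1) and (B4) do not occur,
\[
h_n\ge-\delta^{-0.05}-C\delta^{0.6}+c\delta^{-0.1}\ge\sqrt\delta .
\]

\emph{The time $\zeta$ does not occur.}
It cannot occur in stage $1$, because $M\le V_1$. Suppose it occurs in stage $k>1$. A pattern that is good in stages $k-1$ and $k$ starts stage $k$ with margin at least $\sqrt{\delta_{k-1}}/2$. This is much larger than $\delta_k^{0.4}$. By \eqref{iterate} and \eqref{coarse}, its margin in every replica at time $\zeta$ is at least $\sqrt{\delta_{k-1}}/8>N^{-1/2}$. So at that time
\[
v(\sigma^a)\le(q_{k-1}+q_k)N\le\delta_{k-1}^{600r^2}N=V_k\qquad\text{for all }a,
\]
which is a contradiction.

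\emph{The final margins.}
Since $q_{k_N}N<1$, all patterns are good in the last stage. Hence $\sigma^*$ is a solution. By \eqref{iterate}, a pattern that is good in stages $k,\dots,k_N$ has final margin at least $\sqrt{\delta_k}/4$. At most $2q_kN$ patterns are bad in one of these stages.

Given a small $x>0$, let $k\le k_N$ be maximal with $x\le\sqrt{\delta_k}/4$. If $k=k_N$, no margin is below $x$. Otherwise $\delta_k^{10r}<4x$, and at most $2N\exp(-(4x)^{-1/(200r)})$ margins are below $x$. This proves \eqref{profile} with $\kappa=1/(400r)$. Finally, the number of steps is Poisson with mean $N(\log N)^{O(1)}$. \qed

\section{Dense regions}

\subsection{The cyclic schedule}

Let $\Ent(d):=-d\log d-(1-d)\log(1-d)$. For $d\le\frac12$, a Hamming ball of radius $dN$ has at most $e^{N\Ent(d)}$ points. Around $\sigma^*$ the solutions almost attain this bound.

\begin{theorem}\label{dense}
In the setting of Theorem \ref{main} there are $C,d_0>0$ such that, for each fixed $0<d\le d_0$, the following hold with probability $1-o(1)$.
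\begin{itemize}
\item[(i)] Every configuration within distance $\sqrt N/(\log N)^C$ of $\sigma^*$ is a solution. At each distance up to $N/(\log N)^C$, the fraction of solutions is at least $1-1/N$.
\item[(ii)] The number of solutions within distance $dN$ of $\sigma^*$ is at least
\[
\exp\Big(N\big(\Ent(d)-\exp(-d^{-\kappa/6})\big)\Big).
\]
\end{itemize}
\end{theorem}

For (ii) we show that a typical point of the ball can be repaired by changing very few weights. The repair consists of a linear program and a rounding, as in \cite{LSZ} and \cite[Section 3]{ZS}. We use the following consequence of \cite{Spencer} and \cite{LSV}. If $A$ is an $m\times n$ matrix with entries in $[-1,1]$, and $m,n\le N$, then for every $x\in[-1,1]^n$ there is $\tilde x\in\{-1,+1\}^n$ with
\begin{equation}\label{rounding}
\|A(x-\tilde x)\|_\infty\le C\sqrt{n\log(eN/n)}.
\end{equation}

\begin{proof}
(i) By \eqref{profile}, all $z^\mu(\sigma^*)$ are at least $z_0:=\sqrt N(2\log N)^{-1/\kappa}$. A flip changes them by two, which gives the first statement. Now flip a uniformly chosen set of $k\le z_0^2/(64\log N)$ sites. Then $z^\mu$ has mean at least $z_0/2$. By Hoeffding's inequality for sampling without replacement, it is negative with probability at most $\exp(-z_0^2/(32k))\le N^{-2}$.

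(ii) Put $\ell:=d^{1/4}$, $\vep:=\exp(-d^{-\kappa/5})$, $d':=d-4\vep$ and $s:=\lceil\vep^{3/2}N\rceil$. Choose $\tau_i$ independently for each site: it is $0$ with probability $\vep$, it is $-\sigma_i^*$ with probability $d'$, and it is $\sigma_i^*$ otherwise. Let $T$ and $F$ be the sets of sites of the first and second kind. With probability $1-o(1)$,
\begin{equation}\label{sizes}
\vep N/2\le|T|\le2\vep N,\qquad\big||F|-d'N\big|\le\vep N .
\end{equation}
The mean of $h^\mu(\tau)$ is at least $h^\mu(\sigma^*)/2>0$. If $h^\mu(\sigma^*)\ge8\ell$, Bernstein's inequality gives $\P(h^\mu(\tau)<3\ell)\le\exp(-cd^{-1/2})$. With \eqref{profile} we get $\sum_\mu\P(h^\mu(\tau)<3\ell)\le\vep^8N$. The fourth moments of $(3\ell-h^\mu(\tau))^+$ are bounded. By Cauchy--Schwarz and Markov's inequality, with probability at least $1-C\vep$,
\begin{equation}\label{deficit}
\sum_\mu\big((3\ell-h^\mu(\tau))^+\big)^2\le\vep^3N .
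\end{equation}

Put $\Psi(\theta):=N^{-1/2}\sum_{i\in T}|\sum_\mu\theta_\mu\xi_i^\mu|$. We claim that, with probability $1-o(1)$ over $\Xi$ and $T$,
\begin{equation}\label{sparse}
c\vep\sqrt N\|\theta\|_2\le\Psi(\theta)\le C\vep\sqrt N\|\theta\|_2\quad\text{for all $\theta$ with at most $2s$ nonzero entries.}
\end{equation}
The set $T$ is independent of $\Xi$. For a fixed unit vector $\theta$, the summands are independent and subgaussian, with means in $[2^{-1/2},1]$ by Khintchine's inequality. So, given \eqref{sizes}, the bounds fail for this $\theta$ with probability at most $2e^{-c\vep N}$. The sparse unit vectors have a net of small fixed mesh with $\exp(C\vep^{3/2}\log(1/\vep)N)$ points, and \eqref{sparse} follows.

Hence, for all $(\Xi,\sigma^*)$ outside an event of probability $o(1)$, the vector $\tau$ satisfies \eqref{sizes}--\eqref{sparse} with probability at least $\frac12$. We show that every such $\tau$ can be completed on $T$ to a solution.

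Let $B:=\{\mu:h^\mu(\tau)<2\ell\}$. By \eqref{deficit}, $|B|\le s$, and for every $\theta\in[0,\infty)^M$
\[
\sum_\mu\theta_\mu(\ell-h^\mu(\tau))\le\vep^{3/2}\sqrt N\|\theta_B\|_2-\ell\|\theta_{B^c}\|_1 .
\]
As in compressed sensing \cite{CRT}, sort the entries of $\theta_{B^c}$ in decreasing order and cut them into blocks $B_1,B_2,\dots$ of size $s$. Then $\sum_{k\ge2}\|\theta_{B_k}\|_2\le\|\theta_{B^c}\|_1/\sqrt s$. Applying \eqref{sparse} to $B\cup B_1$ and to each later block gives
\[
\Psi(\theta)\ge c\vep\sqrt N\|\theta_B\|_2-C\vep^{1/4}\|\theta_{B^c}\|_1\ge\sum_\mu\theta_\mu(\ell-h^\mu(\tau)).
\]
By the minimax theorem there is $x\in[-1,1]^T$ with $h^\mu(\tau+x)\ge\ell$ for all $\mu$. Rounding $x$ by \eqref{rounding} changes each margin by at most $C\sqrt{\vep\log(1/\vep)}<\ell$. This yields a solution at distance at most $|F|+|T|\le dN$ from $\sigma^*$.

Each set $F$ as in \eqref{sizes} has probability at most $\exp(-N\Ent(d')+\vep N\log(1/d'))$. Each solution arises from at most $e^{N\Ent(2\vep)}$ sets $F$. So there are at least $\exp(N\Ent(d)-C\vep\log(1/\vep)N)$ solutions in the ball, which proves (ii).
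\end{proof}

\subsection{The case $\gamma=0$}

The cyclic schedule uses $\beta\le N^{-1/2}(\log N)^{O(1)}$ for time $(\log N)^{O(1)}$, and makes all margins at least $(\log N)^{-O(1)}$. Without the coupling this is impossible, even if each of the three bounds is relaxed by a power of $N$. The reason is that a single chain stops pushing a pattern as soon as it classifies it correctly.

\begin{theorem}\label{uncoupled}
Let $0<\alpha\le1$, $M=\lfloor\alpha N\rfloor$ and $\vep:=1/200$. Fix $y\ge1$, let $\gamma\equiv0$, and let $\beta_t\in[0,N^{-1/3}]$ be any deterministic schedule. With probability $1-o(1)$, up to time $T:=N^\vep$, no replica visits a configuration all of whose margins are at least $N^{-\vep}$.
\end{theorem}

\begin{proof}
Each replica is an ordinary Metropolis chain $\sigma(t)$, and it suffices to treat one. Define $p_i$ and $p_i^\mu$ as before, now for all sites. Put $m:=\lceil N^{11\vep}\rceil$, $e_i:=\xi_i^\mu\sigma_i(t)$ and
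\[
X^\mu:=\int_0^T\1\big\{\#\{\nu\ne\mu:z^\nu(\sigma(t))\le1\}<m\big\}\,\Big|N^{-1/2}\sum_ie_ip_i^\mu\Big|\,dt .
\]
Under $\P^{\{\mu\}}$, the bound \eqref{subgauss} applies with $s=TmN^{-1/3}$. Also \eqref{change} holds, with $\Lambda\le2N^{1/3+\vep}$. Since $\frac23-34\vep>\frac13+\vep$, with probability $1-o(1)$ we have $X^\mu\le N^{-5\vep}$ for all $\mu$. We may also assume that $\|\Xi\|\le3\sqrt N$, that $v(\sigma(0))\ge m$, and that there are at most $2NT$ steps.

Suppose all margins are at least $N^{-\vep}$ at a time $t'\le T$. Let $t_0\le t'$ be the last time at which $v$ drops below $m$. Then $v<m$ on $[t_0,t']$, and at time $t_0$ at least $m$ patterns have $z^\mu\le3$. Let $J$ consist of the first $m$ of them. Put $\eta:=N^{-2\vep}$, and let $t^*$ be the first multiple of $\eta^2$ after $t'$. Define
\[
\psi(h,t):=\frac{\eta}{L_t}\exp\Big(-\frac{h^2}{2L_t^2}\Big),\qquad L_t^2:=\eta^2+4(t^*-t),\qquad\phi(h,t):=\psi(h^+,t),
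\]
and $\Phi(t):=\sum_{\mu\in J}\phi(h^\mu(\sigma(t)),t)$. Then
\[
\Phi(t_0)\ge cmN^{-2.5\vep}\qquad\text{and}\qquad\Phi(t')\le m\exp(-N^{2\vep}/10).
\]

We have $\partial_t\phi=-2\psi''(h^+,t)$, $\phi''\ge\psi''(h^+,t)$ and $h\phi'\le0$. The $k$-th derivative of $\psi$ in $h$ is $O(\eta^{-k})$. While $v<m$, all $p_i$ are at most $mN^{-1/3}$. By Taylor's formula, the drift of one term of $\Phi$ is then at least
\[
2\phi'\,N^{-1/2}\sum_ie_ip_i-C\big(mN^{-1/3}\eta^{-2}+N^{-1/2}\eta^{-3}\big).
\]
Here $p_i\ne p_i^\mu$ only if $h^\mu\le N^{-1/2}$, and then $|\phi'|\le C\eta^{-2}N^{-1/2}$. So replacing $p_i$ by $p_i^\mu$ only changes $C$. The integral of this drift over $[t_0,t']$ is therefore at least $-CN^{-3\vep}$. Hence the martingale part of $\Phi$ must fall by at least $cmN^{-2.5\vep}$.

For a fixed step $t_0$ and a fixed $t^*$, the set $J$ is known at time $t_0$. The martingale has jumps at most one. Since $\|\Xi\|\le3\sqrt N$, its bracket is at most $CTm\eta^{-2}=CmN^{5\vep}$. By \eqref{freedman}, the fall has probability at most $\exp(-cN^{\vep})$. A union bound over the polynomially many choices of $t_0$ and $t^*$ ends the proof.
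\end{proof}

\section{Conclusion}

Replicated Simulated Annealing trains the binary perceptron at a positive density in an almost linear number of steps, and it ends in a dense region. This happens at very strong coupling, where the limit studied in \cite{GLV} gives no preference to dense regions. Under our schedule the preference comes from the dynamics: the replicas test noisy versions of their majority vector, and the coupling removes the noise while keeping the correction.

Several parts of the picture in \cite{BBC} remain unproved. Our argument does not cover $y=3$, where the noise left by a cycle is of the same order as the noise of a replica. It does not cover monotone schedules or densities as large as $0.3$. It uses the ordinary Metropolis rule \eqref{metropolis}, and not the variant in which the coupling enters through the proposals. Finally, Theorem \ref{uncoupled} restricts the time and the temperature and concerns solutions with a margin. It is open whether plain Simulated Annealing needs exponential time to find any solution.

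\end{document}
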